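\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb,hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\bg}{\mathbf g}
\newcommand{\Hel}{\mathsf H}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1.}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title[Stochastic generalized logistic growth from one cross-section]{Optimal inference for a stochastic generalized logistic differential equation from a single cross-section}
\author{Claude}
\date{Autonomous unpublished manuscript}

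\begin{abstract}
We study the stochastic generalized logistic (Richards) equation when each individual is measured once, ages are not recorded, and the law of the initial size is completely unknown. We prove that the law of one such sample determines the shape parameter $m$, the carrying capacity $K$ and the ratio $\alpha/\sigma^2$ of growth rate to noise variance, whether or not the population is in equilibrium. Only the time scale is lost. Given $n$ individuals and a lower bound $v$ on $\sigma^2$ times their age, we construct an asymptotically normal estimator with error at most
\[
n^{-1/2}\exp\Big\{(1+o(1))\frac{\pi\sqrt{\log n}}{2m\sqrt v}\Big\}.
\]
In the persistent case $\alpha>\sigma^2/2$ we prove that this is the minimax rate, including the constant in the exponent. Two age classes with different size laws give all four parameters at the rate $n^{-1/2}$.
\end{abstract}

\maketitle

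\section{Introduction and contribution}

The generalized logistic equation of Richards \cite{Ri} adds a shape parameter $m$ to the logistic law and is a standard description of biological growth. Baltazar-Larios, Delgado-Vences, Diaz-Infante and Lince Gomez \cite{BDDL} study its stochastic version (SGLDE)
\begin{equation}\label{sde}
dX(t)=\alpha X(t)\Big[1-\Big(\frac{X(t)}K\Big)^m\Big]dt+\sigma X(t)\,dB(t)
\end{equation}
with a random initial value. They estimate the parameters from a path, observed continuously or at discrete times, and they name capture data from fisheries as an intended application.

Capture data usually contain no paths. An animal is measured once, when it is caught. Its size at birth is unknown, and often so is its age. The data are then a sample from one marginal law, which depends on an unknown initial law. One might expect this infinite-dimensional nuisance to hide the parameters. We show that it does not, and we determine what it costs.

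\head{Our contribution}
We assume nothing about the initial law and prove the following.
\begin{enumerate}
\item One cross-section identifies $m$, $K$ and $\alpha/\sigma^2$ (Theorem \ref{th:id}). In particular it determines whether the process persists or tends to zero.
\item These parameters have an asymptotically normal estimator whose error is $n^{-1/2}$ times an explicit factor $e^{c\sqrt{\log n}}$ (Theorem \ref{th:up}).
\item In the persistent case the constant $c$ cannot be lowered, even for initial laws arbitrarily close to equilibrium (Theorem \ref{th:low}).
\item Outside equilibrium, a second age class gives $\alpha,m,K,\sigma$ at the rate $n^{-1/2}$ (Theorem \ref{th:two}).
\end{enumerate}
The second and third statements together are the main result.

\head{The deterministic and Gompertz equations}
Even the first statement fails for the two nearest models. If $\sigma=0$, the flow of \eqref{sde} maps $(0,K)$ onto itself. Any size law on $(0,K)$ is then compatible with every $\alpha$, every $m$ and every larger carrying capacity. In the stochastic Gompertz model, which is a limit of \eqref{sde} as $m\to0$, the process $\log X$ is an Ornstein--Uhlenbeck process. A normal law for $\log X(t)$ with variance greater than $\sigma^2t$ is then compatible with every growth rate and every carrying capacity, for a suitable normal initial law. What distinguishes \eqref{sde} is that it is both noisy and able to descend from infinite size in finite time.

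\head{Literature review}
Delgado-Vences et al.\ \cite{DB} propose a method for fitting the case $m=1$ to fishery data with one record per individual. Bevia et al.\ \cite{Be} calibrate a Richards equation with random coefficients and no driving noise.

Identification from a single marginal is known under stationarity. For $m=1$, the stationary Gamma law determines $K$ and $\alpha/\sigma^2$ but not the time scale \cite[Theorem 3.4]{CMS}; see \cite{SD} for nonparametric drifts. Outside equilibrium, Lavenant et al.\ \cite{La} recover a gradient drift from the marginals at all times. Guan et al.\ \cite{Gu} recover the noise level as well. They also show that three marginals at random times single out the true model from a countable list of models with a common initial law. We know of no earlier result that identifies \eqref{sde} from one non-stationary marginal with an unknown initial law, and of no rate for that problem.

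\medskip
The paper is organized as follows. Section \ref{sec:sde} puts the equation in a normal form. Section \ref{sec:data} describes the data and the estimator and states the theorems. Section \ref{sec:disc} discusses their scope. The proofs are in the appendices.

\section{A stochastic generalized logistic differential equation}\label{sec:sde}

\head{Normal form}
Let $\alpha,m,K,\sigma>0$ and put
\[
k=\frac{2\alpha-\sigma^2}{m\sigma^2},\qquad
\ell=\log\frac{2\alpha}{m\sigma^2K^m},\qquad \theta=(m,\ell,k).
\]
Since $2\alpha/\sigma^2=1+mk$ and $K^m=(k+1/m)e^{-\ell}$, the vector $\theta$ is a smooth one-to-one function of $(m,K,\alpha/\sigma^2)$. Everything below makes sense for all $\theta\in(0,\infty)\times\R^2$.

By It\^o's formula, the process $U_t=e^\ell X\big(2t/(m\sigma)^2\big)^m$ has generator
\[
L=D^2+(k-u)D,\qquad D=u\frac{d}{du}.
\]
Its semigroup $P_t$ is self-adjoint on $L^2(\gamma_k)$, where $\gamma_k(du)=u^{k-1}e^{-u}du$ is the speed measure. We write $\langle f,g\rangle=\int fg\,d\gamma_k$ and $\|f\|$ for the norm in $L^2(\gamma_k)$.

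The equation for $1/U$ is linear. Solving it and reversing time gives
\begin{equation}\label{sol}
\frac1{U_t}\overset{d}{=}\frac{e^{-\Xi_t}}{U_0}+A_t,\qquad
A_t=\int_0^te^{-\Xi_s}ds,\qquad \Xi_t=kt+\sqrt2\,W_t,
\end{equation}
where $W$ is a Brownian motion independent of $U_0$. This formula defines the law of $U_t$ for any $U_0\in[0,\infty]$. If $k>0$, that is, $\alpha>\sigma^2/2$, the process persists and its stationary law is $\gamma_k/\Gamma(k)$. If $k\le0$, it tends to zero in probability.

\head{Aim}
Let $X(0)$ have law $\mu$. The law of $X(t_0)$ depends only on $\theta$, on $\mu$ and on $v=\sigma^2t_0$. We denote it by $Q_{\theta,v,\mu}$. It is the law of $(e^{-\ell}U_\tau)^{1/m}$, where
\[
\tau=m^2v/2 .
\]
Our aim is to estimate $\theta$ from a sample of this law without knowing $\mu$.

\section{Model and data}\label{sec:data}

\subsection{One cross-section}
We observe independent sizes $X_1,\dots,X_n$ with law $Q_{\theta,v,\mu}$, where $\mu$ is an arbitrary probability law on $(0,\infty)$.

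This model covers unequal and unrecorded ages. Suppose that the age at capture is at least $t_0$, and that age and birth size are jointly independent of $B$. By the Markov property the size at capture has law $Q_{\theta,v,\mu}$, where $\mu$ is the law of the size $t_0$ time units before capture. So $v$ need only be a lower bound for $\sigma^2$ times the age.

\begin{theorem}\label{th:id}
Let $v,v'>0$, and let $\mu,\mu'$ be any probability laws on $(0,\infty)$. If $Q_{\theta,v,\mu}=Q_{\theta',v',\mu'}$, then $\theta=\theta'$.
\end{theorem}

The proof is in Appendix \ref{app:id}.

\begin{remark}
The remaining parameter is not identified. For $v'<v$ we have $Q_{\theta,v,\mu}=Q_{\theta,v',\mu'}$ with $\mu'=Q_{\theta,v-v',\mu}$. Hence $\alpha$ and $\sigma^2$ can be multiplied by any common factor less than one, even if the age is known.
\end{remark}

\subsection*{Estimator for $\theta$}
Let $K_\nu$ and $I_\nu$ be the modified Bessel functions. Put $\cK_z(x)=2K_{2z}(2\sqrt x)$ and $\varrho(\xi)=\pi^{-2}\xi\sinh(2\pi\xi)$. For $\re t>0$ define
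\begin{equation}\label{def:e}
\begin{aligned}
\vartheta_t(x)&=\int_0^\infty e^{-t\xi^2}\cK_{i\xi}(x)\varrho(\xi)\,d\xi,\\
e_t(u)&=e^{-k^2t/4}\int_0^\infty e^{-x/u}x^{-k/2}\vartheta_t(x)\,\frac{dx}x .
\end{aligned}
\end{equation}
For real $t$, the function $e_t$ is the density with respect to $\gamma_k$ of $U_t$ started from infinity.

The idea of the estimator is as follows. At the true parameter,
\[
\E\,e_t(e^\ell X_1^m)=\E\,e_{t+\tau}(U_0).
\]
Whatever $\mu$ is, the right side extends holomorphically to $\re t>-\tau$. An error in $\theta$ creates, to first order, a singularity at $t=0$. We detect it through high Taylor coefficients at a fixed point $T\ge1$:
\[
G_N(u)=\frac{(-T)^N}{N!}\,\partial_t^Ne_t(u)\Big|_{t=T}.
\]
Both $e_t$ and $G_N$ depend on $k$. There are three unknowns, so we use three coefficients:
\[
\bg_{N,\theta}(x)=\big(G_{N_j}(e^\ell x^m)\big)_{j=0,1,2},\qquad N_j=\lceil(1+j/T)N\rceil .
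\]
Fix $v>0$ and a compact set $\Theta\subset(0,\infty)\times\R^2$ containing $\theta$.

\begin{algorithm}[H]
\caption{Estimator from one cross-section}\label{alg}
\begin{algorithmic}
\State (1) Let $\widehat Q$ be the empirical law of the first $\lfloor n/2\rfloor$ observations. Choose $\tilde\theta\in\Theta$ and a law $\tilde\mu$ that minimize, to within $1/n$, the Kolmogorov distance from $Q_{\tilde\theta,v,\tilde\mu}$ to $\widehat Q$.
\State (2) Put $\tilde\tau=\tilde m^2v/2$ and $N=\Big\lceil\dfrac{(1+1/T)\log n}{2\log(1+\tilde\tau/T)}\Big\rceil$.
\State (3) From the other $n'=\lceil n/2\rceil$ observations compute the mean $\bar\bg$ and the covariance matrix $\widehat\Sigma$ of $\bg_{N,\tilde\theta}(X_i)$, and the mean $\widehat J$ of $\nabla_\theta\bg_{N,\tilde\theta}(X_i)$.
\State (4) Return $\hat\theta=\tilde\theta-\widehat J^{-1}\bar\bg$, or $\tilde\theta$ if $\widehat J$ is singular.
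\end{algorithmic}
\end{algorithm}

The choice in step (1) can be made from a countable dense family, so it is measurable.

\subsubsection{Rate and asymptotic normality}
Define
\[
r_n(a)=n^{-1/2}\exp\Big\{a\,\frac{\pi\sqrt{\log n}}{2m\sqrt v}\Big\},\qquad
\cM_\eta=\{\mu:\ \mu([\eta,\infty))\ge\eta\},
\]
where $m$ is the true shape parameter. Every law on $(0,\infty)$ belongs to $\cM_\eta$ for some $\eta>0$.

\begin{theorem}\label{th:up}
Let $\varepsilon>0$, and let $T$ be fixed and large enough in terms of $\varepsilon$, $v$ and $\Theta$. For every $\eta>0$, uniformly in $\theta\in\Theta$ and $\mu\in\cM_\eta$, the estimator of Algorithm \ref{alg} satisfies
\[
\Pb\big(|\hat\theta-\theta|>r_n(1+\varepsilon)\big)\to0,\qquad
\sqrt{n'}\,\widehat\Sigma^{-1/2}\widehat J\,(\hat\theta-\theta)\overset d\to \mathcal N(0,I_3).
\]
\end{theorem}

The proof is in Appendices \ref{app:mom} and \ref{app:up}. The second statement gives confidence regions that are asymptotically valid for every initial law. As $k$ may have either sign, it also gives a test of persistence.

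\begin{remark}
The convergence is uniform, so a diagonal argument applies. If $T$ grows slowly enough with $n$, one estimator satisfies the theorem for all $\varepsilon$ and $\eta$. If in addition $\Theta$ grows and the value of $v$ used in the algorithm decreases to zero, both slowly enough, the error is $n^{-1/2+o(1)}$ in probability with no prior knowledge of $\theta$, $v$ or $\mu$.
\end{remark}

\subsubsection{Optimality}

\begin{theorem}\label{th:low}
Let $k>0$ and $0<\varepsilon<1$, and let $\theta_n$ be any sequence with $|\theta_n-\theta|\le r_n(1-\varepsilon)$. There are initial laws $\mu_n,\mu_n'$, both converging in total variation to the stationary law of $X$ under $\theta$, such that
\[
\big\|Q_{\theta,v,\mu_n}^{\otimes n}-Q_{\theta_n,v,\mu_n'}^{\otimes n}\big\|_{TV}\to0 .
\]
\end{theorem}

The proof is in Appendix \ref{app:low}. These laws eventually lie in $\cM_\eta$ if $\eta$ is small. Under one of the two models, any estimator errs by at least $|\theta_n-\theta|/2$ with probability at least $1/2-o(1)$. Together with Theorem \ref{th:up}, this shows that \emph{the local minimax rate at every $\theta$ with $k>0$ is $r_n(1+o(1))$}. The direction of $\theta_n-\theta$ is arbitrary. So the rate is the same for each of $m$, $K$ and $\alpha/\sigma^2$, even when the other two are known.

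\subsection{Two cross-sections}
Suppose now that a cohort is sampled at two ages with a known difference $t_0$. We observe $n$ sizes with law $\mu$ and, independently, $n$ sizes with law $Q_{\theta,v,\mu}$. Here $v=\sigma^2t_0$ is unknown, and $\beta=(\theta,v)$ is a smooth one-to-one function of $(\alpha,m,K,\sigma)$.

\begin{theorem}\label{th:two}
Suppose that the two size laws are different. Then they determine $\beta$. If $\beta$ is interior to a known compact parameter set, there is an estimator $\hat\beta$, not depending on $\mu$, such that $\sqrt n(\hat\beta-\beta)$ has a centered normal limit.
\end{theorem}

The proof is in Appendix \ref{app:two}. The hypothesis cannot be dropped, since for stationary $\mu$ the data do not depend on $v$.

\section{Discussion-Conclusion}\label{sec:disc}

\head{Statement of principal findings}
One cross-section with an unknown initial law identifies the same three parameters as a sample from equilibrium. The price of not knowing that the population is in equilibrium is a factor $\exp\{(1+o(1))\pi\sqrt{\log n}/(2m\sqrt v)\}$ in the error.

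\head{Strengths and weaknesses of the study}
The method needs no recaptures, no individual ages and no model for the birth size. It does assume independent individuals with common parameters, exact measurements, and no size-selective capture or mortality during the last $t_0$ time units.

The results are asymptotic, and we have not studied the estimator numerically. The constant is large when the noise is weak. For $m=2$, $\sigma=0.05$ and $t_0=10$, one of the settings simulated in \cite{BDDL}, it is $\pi/(2m\sqrt v)\approx5$, and $r_n(1)$ exceeds one at every realistic sample size. The rate is informative when $m\sqrt v$ is of order one or larger.

\head{Related work}
The functions $G_N$ come from the Post--Widder inversion formula \cite{Wi}. Moment conditions that remove an unknown mixing law, exactly or approximately, are the basis of functional differencing \cite{Bo,DW}. Identified parameters that cannot be estimated at the rate $n^{-1/2}$ are studied in general in \cite{Es}. The formula for $e_t$ is due to Yor \cite{Yo,MY}. One-step estimation and the two-point method are standard \cite{vdV}. The new steps are the use of the entrance density to remove the initial law, the Jacobian estimate of Lemma \ref{lem:jac}, and the matching of the two exponents.

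\head{Meaning of the study}
For a survey design, the second age class matters in two ways. It supplies the time scale, and it removes the extra factor from the error of the other parameters.

\head{Unanswered questions and future research}
We have not proved a lower bound for $k\le0$, or for initial laws confined to a fixed bounded interval. The upper bound covers both cases. The $o(1)$ term in the exponent is also open, as is the rate for other growth laws that descend from infinity.

\appendix

\section{Proof of identification}\label{app:id}

In the appendices, constants are uniform for $\theta$ and $\tau>0$ in compact sets. They may depend on $T$ and $\eta$, but not otherwise on the initial law. We write $\int_{(c)}$ for the upward integral over the line $z=c+i\xi$.

Put
\[
\cI_z(x)=I_{2z}(2\sqrt x)=\sum_{j\ge0}\frac{x^{z+j}}{j!\,\Gamma(1+2z+j)}.
\]
We use the classical facts \cite[Chapter 10]{DLMF} that $\cK_z$ is even and entire in $z$, that $|\cK_z|\le\cK_{\re z}$, that $\cI_{-z}-\cI_z=\pi^{-1}\sin(2\pi z)\cK_z$, and that
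\begin{equation}\label{melK}
\int_0^\infty\cK_z(x)x^{w-1}dx=\Gamma(w+z)\Gamma(w-z),\qquad \re w>|\re z| .
\end{equation}
Apply Stirling's formula to the series, and to the inversion of \eqref{melK} on the line $\re w=p$. For $c\ge0$ and $p\ge1$ this gives
\begin{equation}\label{bes}
|\cI_{c+i\xi}(x)|\le Cx^ce^{2\sqrt x+\pi|\xi|},\qquad
|\cK_{i\xi}(x)|\le Cx^{-p}(1+|\xi|)^{2p}e^{-\pi|\xi|}.
\end{equation}
Let $\varphi$ be even and entire, with Gaussian decay in vertical strips. Shifting the line to $c=0$ and pairing $z$ with $-z$ shows that
\begin{equation}\label{shift}
\frac1{2\pi i}\int_{(c)}\varphi(z)\cI_z(x)\,2z\,dz=\int_0^\infty\varphi(i\xi)\cK_{i\xi}(x)\varrho(\xi)\,d\xi .
\end{equation}

We quote two results on exponential functionals from \cite{MY}, whose functional $2A^{(-k)}_{t/2}$ has the law of our $A_t$.
\begin{itemize}
\item The heat kernel of $(x\partial_x)^2-x$ with respect to $dy/y$ is
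\[
p_t(x,y)=\int_0^\infty e^{-t\xi^2}\cK_{i\xi}(x)\cK_{i\xi}(y)\varrho(\xi)\,d\xi .
\]
This is the Kontorovich--Lebedev expansion \cite[Sections 4 and 5]{MY}.
\item For $t>0$ we have $\vartheta_t\ge0$, and $1/A_t$ has law $e_t\gamma_k$. Indeed, by \eqref{shift}, $\vartheta_t(x)$ is the inverse Laplace transform of $\lambda\mapsto\cI_{\sqrt\lambda}(x)$. It is thus one half of the Hartman--Watson function \cite[(2.10)]{MY} at $(2\sqrt x,t/2)$. The law of $1/A_t$ is a marginal of Yor's formula \cite[Theorem 4.1]{MY}.
\end{itemize}

Let $\Lambda_t(x)=\E e^{-x/U_t}\in[0,1]$. By \eqref{sol} and the Cameron--Martin and Feynman--Kac formulas,
\begin{equation}\label{dual}
\begin{aligned}
\Lambda_t(x)&=\E\big[e^{-xA_t}\Lambda_0(xe^{-\Xi_t})\big]\\
&=e^{-k^2t/4}x^{k/2}\int_0^\infty p_t(x,y)\,y^{-k/2}\Lambda_0(y)\,\frac{dy}y .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:e}
\textup{(i)} The function $e_t(u)$ is holomorphic in $\re t>0$, $k\in\mathbb C$. For all $i,j,p\ge0$, locally uniformly in $(t,k)$,
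\[
|\partial_k^iD^je_t(u)|\le C\min(u^p,1),\qquad |\partial_k^iD^{j+1}e_t(u)|\le C/u .
\]
\textup{(ii)} For real $k$ and $s\ge0$ we have $P_se_t=e_{s+t}$, and hence $Le_t=\partial_te_t$. For $t>0$ the function $e_t$ is positive and increasing on $(0,\infty]$. For $0<t\le1$,
\[
\|e_t\|^2\le Ct^{-C}e^{\pi^2/(8t)}.
\]
\end{lemma}

\begin{proof}
For $x\le1$ use \eqref{shift} with $\varphi(z)=e^{tz^2}$ and $c=p$. For $x\ge1$ use \eqref{def:e}. By \eqref{bes}, $|\vartheta_t(x)|\le C\min(x,1/x)^p$ for every $p\ge1$, locally uniformly in $\re t>0$. For real $t\le2$ the constant is at most
\[
C\int_0^\infty(1+\xi)^{2p+1}e^{-t\xi^2+\pi\xi}d\xi\le Ct^{-C}e^{\pi^2/(4t)} .
\]
Part (i) follows, since $|D^je^{-x/u}|\le C(u/x)^p$ for every $p\ge0$ and $|D^{j+1}e^{-x/u}|\le Cx/u$.

The symmetric kernel $p_s$ multiplies $\cK_{i\xi}$ by $e^{-s\xi^2}$, so it maps $\vartheta_t$ to $\vartheta_{s+t}$. Integrating \eqref{dual} against $x^{-k/2}\vartheta_t(x)\,dx/x$ gives $P_se_t=e_{s+t}$. Positivity and monotonicity follow from $\vartheta_t\ge0$ and $\int e_t\,d\gamma_k=1$. Finally, $\|e_t\|^2=\E e_t(1/A_t)=P_te_t(\infty)=e_{2t}(\infty)$.
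\end{proof}

\begin{lemma}\label{lem:M}
Let $U_0$ have any law on $[0,\infty]$. Put $M(s)=\E U_\tau^s$ and $\kappa=\E e_\tau(U_0)$. There is $s_0$ such that, uniformly in $\re s\ge s_0$,
\[
\frac{M(s)}{\Gamma(s+k)}=\kappa+O(|s|^{-1}),\qquad
\frac{s(s+k)M(s)-sM(s+1)}{\Gamma(s+k)}=O(1).
\]
\end{lemma}

\begin{proof}
Fix $c_0\ge1+|k|/2$. In \eqref{dual}, keep the formula for $p_\tau(x,y)$ when $y>1$. When $y\le1$, rewrite it by \eqref{shift} in the variable $y$, with $\varphi(z)=e^{\tau z^2}\cK_z(x)$ and $c=c_0$. Integration over $y$ gives
\begin{equation}\label{omega}
x^{-k/2}\Lambda_\tau(x)=\int\cK_z(x)\,\omega(dz),\qquad \omega(dz)=e^{\tau(z^2-k^2/4)}\omega_0(dz).
\end{equation}
Here $\omega_0$ does not depend on $\tau$ and is carried by the lines $\re z=0$ and $\re z=c_0$. By \eqref{bes} its density is at most $Ce^{4|z|}$ in modulus. The same computation with $\cK_z(x)$ replaced by $1$ shows that $\omega$ has total mass $\kappa$.

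Put $w=s+k/2$, and let $\re w\ge c_0+1$. As $\Gamma(s)M(s)=\int_0^\infty x^{s-1}\Lambda_\tau(x)\,dx$, formula \eqref{melK} yields
\[
\Gamma(s)M(s)=\Gamma(w)^2\int\Pi(w,z)\,\omega(dz),
\]
where
\[
\Pi(w,z)=\frac{\Gamma(w+z)\Gamma(w-z)}{\Gamma(w)^2}=\prod_{j\ge0}\Big(1-\frac{z^2}{(w+j)^2}\Big)^{-1}.
\]
We have $\sum_j|w+j|^{-2}\le C/|w|$. Hence $|\Pi-1|\le C|z|^2/|w|$ when $|w|\ge4(1+|z|^2)$. For general $w$, each factor has modulus at most $1+|z|^2$, because $|w+j\pm z|\ge1$. The factors with $j>2|z|$ have product at most $e^{C(1+|z|)}$ in modulus. So in all cases
\[
|\Pi(w,z)-1|\le Ce^{C|z|^{3/2}}/|w| ,
\]
and this bound is integrable against $|\omega|$. Also $\Gamma(s)\Gamma(s+k)/\Gamma(w)^2=\Pi(w,k/2)=1+O(1/|w|)$. This proves the first estimate.

The product $\Gamma(s)[s(s+k)M(s)-sM(s+1)]$ has the same representation as $\Gamma(s)M(s)$, with $\omega$ multiplied by $(w^2-k^2/4)-(w^2-z^2)=z^2-k^2/4$. This proves the second estimate.
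\end{proof}

\begin{proof}[Proof of Theorem \ref{th:id}]
By Lemma \ref{lem:e}, $\kappa>0$. We have $\E X_1^p=e^{-\ell p/m}M(p/m)$. By Lemma \ref{lem:M} and Stirling's formula, as $p\to\infty$,
\[
\log\E X_1^p=\frac1m\,p\log p-\frac{1+\ell+\log m}m\,p+\Big(k-\frac12\Big)\log p+O(1).
\]
The three coefficients determine $m$, $\ell$ and $k$ in turn. The argument also applies to initial laws on $[0,\infty]$ that are not concentrated at $0$.
\end{proof}

\section{Properties of the moment functions}\label{app:mom}

In this appendix $U=e^\ell X_1^m$ has the law of $U_\tau$, the number $T$ is fixed, and $N\to\infty$.

\begin{lemma}\label{lem:bias}
The function $G_N(e^\ell x^m)$ and its $\theta$-derivatives of order at most two are bounded by $e^{o(N)}$, uniformly in $x$. Its total variation in $x$ is at most $e^{o(N)}$. For $t\ge0$ in a bounded set,
\[
\sup_u|P_tG_N(u)|\le e^{o(N)}(1+t/T)^{-N}.
\]
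\end{lemma}

\begin{proof}
The function $P_tG_N$ is the $N$th Taylor coefficient of $\zeta\mapsto e_{t+T(1-\zeta)}$, which is holomorphic for $|\zeta|<1+t/T$. Apply Cauchy's estimate on circles approaching the boundary, with the bounds of Lemma \ref{lem:e}(i). In a $\theta$-derivative each factor $\log x$ comes with a factor $D$. It is therefore absorbed by the bound $C\min(u,1/u)$, which also controls the total variation.
\end{proof}

We need two representations. The first concerns $G_N$. Let $c$ be a large constant, and put $\lambda=z^2-k^2/4$ and $F_N(\lambda)=(-T\lambda)^Ne^{T\lambda}/N!$. Insert \eqref{shift} in \eqref{def:e}, integrate the series for $\cI_z$ term by term, and differentiate in $t$. For $k$ in a bounded subset of $\mathbb C$ this gives
\begin{equation}\label{contour}
\begin{aligned}
G_N(u)&=\frac1{2\pi i}\int_{(c)}F_N(\lambda)\cG_z(u)\,2z\,dz,\\
\cG_z(u)&=\sum_{j\ge0}\frac{\Gamma(z+j-k/2)}{j!\,\Gamma(1+2z+j)}\,u^{z+j-k/2}.
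\end{aligned}
\end{equation}
With $y=T(\xi^2+c^2+|k|^2/4)$ we have $|F_N|\le Cy^Ne^{-y}/N!$ and $|z|^2\asymp y$. For $|\xi|\ge1$ we have $|z\,dz|\le C|dy|$, while for $|\xi|\le1$ we have $|F_N|\le C^N/N!$. Integrating against the Gamma density in $y$, and using $2\sqrt y\le\sqrt N+y/\sqrt N$, we get
\begin{equation}\label{FN}
\begin{aligned}
\int_{(c)}|F_N|\,|z|^{-1/2}\,|z\,dz|&\le CN^{-1/4},\\
\int_{(c)}|F_N|\,e^{\pi|\xi|/2}\,|z\,dz|&\le Ce^{\frac\pi2\sqrt{N/T}}.
\end{aligned}
\end{equation}

The second representation is Mellin inversion. Fix $s_1\ge\max(s_0+1,|k|+4)$, and take $c\ge s_1+|k|+3$ above. Let $R$ be holomorphic on $\re s\ge s_1$ with $|R(s)|\le C|s|^b$, where $0\le b\le2$. Define $f_R$ by
\[
f_R(u)\,u^ke^{-u}=\frac1{2\pi i}\int_{(s_1)}\Gamma(s+k)R(s)u^{-s}ds .
\]
Then $\langle u^s,f_R\rangle=\Gamma(s+k)R(s)$ for $\re s>s_1$, and
\begin{equation}\label{fR}
|f_R(u)|\le Cu^{-k-s_1}\quad(u\le1),\qquad |f_R(u)|\le Cu^b\quad(u\ge1).
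\end{equation}
The first bound is immediate. For the second, move the line to $\re(s+k)=x:=u+s_1+k$. The product formula for $\Gamma$ gives $|\Gamma(x+iy)|\le\Gamma(x)(1+y^2/(4x^2))^{-x/2}$. So the integral is at most $C\Gamma(x)x^{b+1/2}u^{k-x}\le Cu^{k+b}e^{-u}$.

By Lemma \ref{lem:M}, this applies with $b=0$ to $R_0(s)=M(s)/\Gamma(s+k)$. The law of $U$ is $f_{R_0}\gamma_k$.

\begin{lemma}\label{lem:var}
$\E G_N(U)^2\le CN^Ce^{\pi\sqrt{N/T}}$.
\end{lemma}

\begin{proof}
Let $u\le1$. Since $|z-k/2+j|\le|1+2z+j|$, we have
\[
|\cG_z(u)|\le e\,|\Gamma(z-k/2)/\Gamma(1+2z)|\le Ce^{\pi|\xi|/2}.
\]
By \eqref{FN}, $G_N(u)^2\le Ce^{\pi\sqrt{N/T}}$ there.

On $u\ge1$ the density $f_{R_0}$ is bounded, so it remains to bound $\|G_N\|^2$. For $0<t<1$ we have $G_N=(-TL)^Ne^{(T-t)L}e_t/N!$ in $L^2(\gamma_k)$. The spectral theorem and Lemma \ref{lem:e} give
\[
\|G_N\|^2\le(1-t/T)^{-2N}\|e_t\|^2\le Ct^{-C}(1-t/T)^{-2N}e^{\pi^2/(8t)}.
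\]
Take $t=\frac\pi4\sqrt{T/N}$.
\end{proof}

Although this variance bound is large, integrals of $G_N$ against the functions $f_R$ undergo strong cancellation.

\begin{lemma}\label{lem:cancel}
If $|R(s)|\le C|s|^{1/4}$, then
\[
|\langle G_N,f_R\rangle|+|\langle\partial_kG_N,f_R\rangle|\le CN^{-1/4}.
\]
\end{lemma}

\begin{proof}
Keep the measure $f_R\gamma_k$ fixed. In $G_N$ and $\cG_z$, replace $k$ by a complex $k'$ with $|k'-k|\le1/4$. By Cauchy's estimate in $k'$, it suffices to bound $\langle G_N,f_R\rangle$ uniformly in $k'$.

By \eqref{fR}, $\langle u^x,|f_R|\rangle\le C\Gamma(x+k)x^{1/4}$ for real $x\ge s_1+1$. Also $|\Gamma(1+2z+j)|\ge|\Gamma(1+2z)|\,(1+2c)_j$. So the modulus of the $j$th term of $\cG_z$ has integral at most $Ce^{\pi|\xi|}(1+j)^{-3/2}$ against $|f_R|\gamma_k$. We may therefore integrate \eqref{contour} term by term. We find $\langle\cG_z,f_R\rangle=\sum_{j\ge0}\Phi(z+j)$, where
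\[
\Phi(w)=\frac{\Gamma(s)\Gamma(s+k)R(s)}{\Gamma(1+w-z)\Gamma(1+w+z)},\qquad s=w-k'/2 .
\]
For $\re w\ge c-1/2$ the numerator is at most $C|\Gamma(w)|^2|w|^{1/2}$ in modulus. In particular $\Phi(w)=O(|w|^{-3/2})$ for fixed $z$.

Suppose $\xi\ge0$. As in the Abel--Plana formula, closing the contour to the right gives
\[
\sum_{j\ge0}\Phi(z+j)=\int_{(c-1/2)}\frac{\Phi(w)\,dw}{1-e^{2\pi i(w-z)}} .
\]
At $w=c-1/2+iy$ the denominator equals $1+e^{2\pi(\xi-y)}$, and Stirling's formula gives
\[
|\Phi(w)|\le C\,\frac{(1+|y|)^{2c-3/2}}{(1+|y+\xi|)^{2c}}\;e^{\pi(\xi-|y|)_+}.
\]
For $y\ge\xi/2$ the integrand is thus at most $C(1+y)^{-3/2}$. For $y<\xi/2$ it is at most $C(1+|y|)^{2c}e^{-\pi(\xi-y)}$. Hence $|\langle\cG_z,f_R\rangle|\le C|z|^{-1/2}$. For $\xi<0$ use $e^{-2\pi i(w-z)}$ in place of $e^{2\pi i(w-z)}$, which changes only the sign of the residues. Now apply \eqref{FN}.
\end{proof}

\begin{lemma}\label{lem:jac}
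Let $\mu\in\cM_\eta$ and $J=\E\nabla_\theta\bg_{N,\theta}(X_1)$. For all large $N$, the matrix $J$ is invertible and $\|J^{-1}\|\le CN$.
\end{lemma}

\begin{proof}
\emph{Main terms.} For $0<\re p<1$, Gauss's summation formula gives
\[
\langle\cG_z,u^p\rangle=\Gamma(1-p)\Psi_p(z),\qquad
\Psi_p(z)=\frac{\Gamma(z-k/2)\,\Gamma(z+k/2+p)}{\Gamma(1+z+k/2)\,\Gamma(1+z-k/2-p)} .
\]
(This is also Yor's beta--gamma identity \cite[Theorem 4.12]{MY}.) As $z$ runs over $(c)$, the point $\lambda$ describes a parabola around the negative axis. Hankel's formula gives $\frac1{2\pi i}\int e^{t\lambda}\lambda^{p-1}d\lambda=t^{-p}/\Gamma(1-p)$. Therefore
\[
\langle G_N,u^p\rangle-T^{-p}\frac{(p)_N}{N!}
=\frac{\Gamma(1-p)}{2\pi i}\int_{(c)}F_N(\lambda)\big(\Psi_p(z)-\lambda^{p-1}\big)2z\,dz .
\]
The left side is entire in $p$, and the identity extends to $0<|p-1|\le1/4$. On the circle $|p-1|=1/4$, Stirling's formula gives $|\Psi_p-\lambda^{p-1}|\le C|z|^{2\re p-3}\le C|z|^{-1/2}$. So the right side is $O(N^{-1/4})$ on this circle, by \eqref{FN}. Put $h_N=\sum_{j=1}^N1/j-\log T$. Cauchy's formula at $p=1$ yields
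\begin{equation}\label{main}
\langle G_N,u\rangle=\frac1T+O(N^{-1/4}),\qquad
\langle G_N,u\log u\rangle=\frac{h_N}T+O(N^{-1/4}).
\end{equation}

\emph{Entries of $J$.} Let $\mathcal D$ be one of the operators $D$, $(\log u)D$ and $L$, and let $G$ be $G_N$ or $\partial_kG_N$. Integration by parts in $y=\log u$ gives
\[
\E\,\mathcal DG(U)=\langle G,f_R\rangle,\qquad\text{where}\quad \Gamma(s+k)R(s)=\E[(\mathcal Du^s)(U)] .
\]
There are no boundary terms. Indeed, by Mellin inversion the density of $\log U$ and its derivatives are $O(e^{-xy})$ for every $x\ge s_1$, while $G$ obeys the bounds of Lemma \ref{lem:e}(i) with constants depending on $N$.

Cauchy's estimate and Lemma \ref{lem:M} give $R_0'(s)=O(1/|s|)$. With $\psi=\Gamma'/\Gamma$, the three functions $R$ are therefore
\begin{align*}
sR_0(s)&=\kappa(s+k)+O(1),\\
s\psi(s+k)R_0(s)+sR_0'(s)&=\kappa(s+k)\psi(s+k+1)+O(\log|s|),\\
s(s+k)\big(R_0(s)-R_0(s+1)\big)&=O(1).
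\end{align*}
The choices $R=s+k$ and $R=(s+k)\psi(s+k+1)$ correspond to $f_R=u$ and $f_R=u\log u$. Lemma \ref{lem:cancel} applies to all the remainders. With \eqref{main} we obtain
\begin{equation}\label{ent1}
\begin{aligned}
T\,\E DG_N(U)&=\kappa+O(N^{-1/4}),\\
T\,\E[\log U\,DG_N(U)]&=\kappa h_N+O(N^{-1/4}),
\end{aligned}
\end{equation}
and also $\E L\partial_kG_N(U)=O(N^{-1/4})$. Next, $NG_N=-TLG_{N-1}$. Differentiating in $k$ gives $N\partial_kG_N=-T(DG_{N-1}+L\partial_kG_{N-1})$. Hence
\begin{equation}\label{ent2}
N\,\E\partial_kG_N(U)=-\kappa+O(N^{-1/4}).
\end{equation}

\emph{Inversion.} On $G_N(e^\ell x^m)$, the derivative $\partial_\ell$ acts as $D$ and $m\partial_m$ acts as $(\log u-\ell)D$. Let $J_m,J_\ell,J_k$ be the columns of $J$, and put $a_j=1+j/T$. By \eqref{ent1} and \eqref{ent2}, the matrix with columns
\[
mTJ_m+T(\ell-h_N)J_\ell,\qquad TJ_\ell,\qquad -NJ_k
\]
has rows $\kappa(\log a_j,\,1,\,1/a_j)+o(1)$, for $j=0,1,2$. By Rolle's theorem a nontrivial combination of $\log a$, $1$ and $1/a$ has at most two positive zeros. So the three vectors $(\log a_j,1,1/a_j)$ are linearly independent. Also $\kappa\ge\eta\,e_\tau(e^\ell\eta^m)$ is bounded below. The new matrix therefore has a bounded inverse. It equals $J$ times a matrix of norm $O(N)$, which proves the lemma.
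\end{proof}

\section{Proof of the rate and of asymptotic normality}\label{app:up}

For finite measures write $\Hel^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. Measure time so that $\sigma=1$. Then $Z=\log X$ has unit noise and drift $b_\theta(z)=\frac m2(k-e^{mz+\ell})$. For $\theta'$ near $\theta$ we have $|b_{\theta'}(z)-b_\theta(z)|\le C|\theta'-\theta|(1+e^{2mz})$.

Let $Q$ and $Q'$ be obtained by running $\theta$ and $\theta'$ for a time $t$ from the same initial law. The squared Hellinger distance is at most the relative entropy, so Girsanov's theorem gives
\begin{equation}\label{girs}
\Hel^2(Q,Q')\le C|\theta'-\theta|^2\int_0^t\E_\theta\big[1+X(s)^{4m}\big]ds .
\end{equation}
By homogeneity, this also holds for a finite initial measure.

\begin{proof}[Proof of Theorem \ref{th:up}]
\emph{Step 1: the preliminary estimator.} Let $\theta,\theta'\in\Theta$, let $\mu\in\cM_\eta$, and let $\mu'$ be arbitrary. Let $d$ be the Kolmogorov distance between $Q=Q_{\theta,v,\mu}$ and $Q'=Q_{\theta',v,\mu'}$, and put $\delta=|\theta'-\theta|$. We claim that
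\begin{equation}\label{stab}
\delta^{4/3}\le Cd .
\end{equation}
Otherwise there is a sequence of such pairs with $\delta>0$ and $d/\delta^{4/3}\to0$. Along a subsequence, $\theta$ and $\theta'$ converge, and $\mu$ and $\mu'$ converge weakly on $[0,\infty]$. By \eqref{sol}, the map $(\theta,\mu)\mapsto Q_{\theta,v,\mu}$ is weakly continuous. Since $d\to0$, the two limiting size laws are equal. They are not concentrated at $0$, because $\mu\in\cM_\eta$. The proof of Theorem \ref{th:id} then shows that $\delta\to0$.

Take $N=\lceil C_0\log(1/\delta)\rceil$. By Lemma \ref{lem:bias}, if $C_0$ is large then $|Q\bg_{N,\theta}|$ and $|Q'\bg_{N,\theta'}|$ are eventually at most $\delta^2$. The same lemma gives
\[
|Q\bg_{N,\theta'}-Q'\bg_{N,\theta'}|\le e^{o(N)}d,\qquad
|Q\bg_{N,\theta'}-J(\theta'-\theta)|\le e^{o(N)}\delta^2 .
\]
By Lemma \ref{lem:jac}, $\delta\le\delta^{-o(1)}(d+\delta^2)$. This contradicts $d\le\delta^{4/3}$ and proves \eqref{stab}.

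By the Dvoretzky--Kiefer--Wolfowitz inequality and the triangle inequality, the Kolmogorov distance from $Q_{\tilde\theta,v,\tilde\mu}$ to $Q$ is $O_P(n^{-1/2})$. So $|\tilde\theta-\theta|=O_P(n^{-3/8})$, uniformly.

\emph{Step 2: the rate.} Condition on the first half of the sample, and assume that $|\tilde\theta-\theta|\le n^{-1/3}$. The integer $N$ of the algorithm is now fixed. It satisfies
\[
N\asymp\log n,\qquad (1+\tau/T)^{-N}\le Cn^{-(1+1/T)/2}.
\]
Every factor $e^{o(N)}$ is thus $n^{o(1)}$. Let $\Sigma$ be the covariance matrix of $\bg_{N,\theta}(X_1)$. By Lemma \ref{lem:bias} and Chebyshev's inequality,
\begin{equation}\label{JS}
\|\widehat J-J\|+\|\widehat\Sigma-\Sigma\|=O_P(n^{-1/3+o(1)}).
\end{equation}
In particular $\|\widehat J^{-1}\|=O_P(N)$. Taylor's formula at $\tilde\theta$ has remainder at most $n^{-2/3+o(1)}$, and $|Q\bg_{N,\theta}|\le n^{-(1+1/T)/2+o(1)}$. So for some $b>0$,
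\begin{equation}\label{lin}
\widehat J(\hat\theta-\theta)=-\frac1{n'}\sum_i\big(\bg_{N,\theta}(X_i)-Q\bg_{N,\theta}\big)+O(n^{-1/2-b}),
\end{equation}
where the sum is over the second half of the sample. Lemma \ref{lem:var} now gives
\[
|\hat\theta-\theta|=O_P\big(N^Cn^{-1/2}e^{\frac\pi2\sqrt{N_2/T}}\big),
\]
and
\[
\frac{N_2}T=\frac{(1+1/T)(1+2/T)}{2T\log(1+\tau/T)}\,\log n+O(1).
\]
As $T\to\infty$, the coefficient of $\log n$ tends to $1/(2\tau)=1/(m^2v)$, uniformly on $\Theta$. This proves the first assertion.

\emph{Step 3: normality.} We first show that the eigenvalues of $\Sigma$ are at least $1/(CN^2)$. Let $a$ be a unit vector, and put
\[
\delta=n^{-1/8},\qquad \theta'=\theta+\delta J^\top a/|J^\top a|,\qquad f=a\cdot\bg_{N,\theta'} .
\]
Let $Q'$ be the size law obtained from $\mu$ by running $\theta$ for a time $v/2$ and then $\theta'$ for a time $v/2$. Lemma \ref{lem:M} bounds the moments of $X$ under $\theta$ during the second half. So \eqref{girs} gives $\Hel=\Hel(Q,Q')\le C\delta$.

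By Lemma \ref{lem:bias} and the inequality $(1+x/2)^2\ge1+x$, we have $|Q'f|\le n^{-1/4+o(1)}$. By Lemmas \ref{lem:bias} and \ref{lem:jac}, $Qf\ge\delta/(CN)-n^{-1/4+o(1)}$. On the other hand, the Cauchy--Schwarz inequality gives
\[
|Qf-Q'f|\le2\|f\|_{L^2(Q)}\Hel+\|f\|_\infty\Hel^2 .
\]
Hence $\|f\|_{L^2(Q)}\ge1/(CN)$. The function $f$ differs from $a\cdot(\bg_{N,\theta}-Q\bg_{N,\theta})$ by at most $n^{-1/8+o(1)}$. So $a^\top\Sigma a\ge1/(CN^2)$.

After multiplication by $\Sigma^{-1/2}$, the summands in \eqref{lin} have identity covariance and are bounded by $n^{o(1)}$, and the remainder is $o(n^{-1/2})$. Lyapunov's theorem gives the normal limit along every sequence in $\Theta\times\cM_\eta$. By \eqref{JS} we may replace $\Sigma$ by $\widehat\Sigma$.
\end{proof}

\section{Proof of optimality}\label{app:low}

We use the classical eigenfunction expansion of $L$; see \cite{Wo,Li}, where it is written for the reciprocal process. Let $k>0$. Put $a=-k/2+i\xi$ and $\phi_\xi(u)=u^a\,\mathsf U(a,1+2i\xi,u)$, where $\mathsf U$ is Tricomi's function. For $r>0$ let $\Pi_r$ be the spectral projection of $-L$ onto $(k^2/4+r^2,\infty)$. The expansion states that
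\begin{equation}\label{planch}
\|\Pi_rf\|^2=\int_r^\infty|\langle f,\phi_\xi\rangle|^2\,|\Gamma(-k/2+i\xi)|^2\varrho(\xi)\,d\xi,\qquad f\in L^2(\gamma_k).
\end{equation}
By \cite[(13.10.7)]{DLMF}, for $\re p>-k/2$,
\[
\langle u^p,\phi_\xi\rangle=\frac{\Gamma(p+k/2+i\xi)\,\Gamma(p+k/2-i\xi)}{\Gamma(p)} .
\]
Evaluate this expression and its $p$-derivative at $p=0$ and $p=1$. For $f\in\{1,\log u,u,u\log u\}$ and $\xi\ge1$, Stirling's formula gives $|\langle f,\phi_\xi\rangle|\le C\xi^Ce^{-\pi\xi}$. The weight in \eqref{planch} is at most $C\xi^Ce^{\pi\xi}$. So for these four functions,
\begin{equation}\label{tail}
\|\Pi_rf\|^2\le Cr^Ce^{-\pi r},\qquad r\ge1 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:low}]
Put $\delta=r_n(1-\varepsilon)$ and $r=(1-\varepsilon/2)\sqrt{\log n}/(m\sqrt v)$. Let $\nu_\theta$ be the stationary law of $X$. We identify functions of $x$ with functions of $u=e^\ell x^m$, so that $\nu_\theta$ becomes $\gamma_k/\Gamma(k)$.

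Under $\nu_\theta$, the density of $\log X$ is $q_\theta=mu^ke^{-u}/\Gamma(k)$. Put $S=(\theta_n-\theta)\cdot\nabla_\theta\log q_\theta$. This function has mean zero. It is a combination of $1$, $\log u$, $u$ and $u\log u$ with coefficients $O(\delta)$. The map $\theta\mapsto\sqrt{q_\theta}$ is twice continuously differentiable in $L^2(\R)$, so
\begin{equation}\label{dqm}
\Hel\big(\nu_{\theta_n},(1+S/2)^2\nu_\theta\big)\le C\delta^2 .
\end{equation}

We imitate the low-frequency part of $S$ by a change of initial law. Put $g=e^{-\tau L}(1-\Pi_r)S$. Then $g$ has mean zero, $P_\tau g=S-\Pi_rS$, and
\begin{equation}\label{gnorm}
\|g\|\le C\delta e^{\tau r^2}=n^{-1/2+(1-\varepsilon/2)^2/2+o(1)} .
\end{equation}
With $c_n=1+\int|g|\,d\nu_\theta$, define the probability laws
\[
\mu_n=c_n^{-1}(1+g+|g|)\,\nu_\theta,\qquad \mu_n'=c_n^{-1}\big(\nu_{\theta_n}+|g|\,\nu_\theta\big).
\]
Both converge to $\nu_\theta$ in total variation.

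Let $V$ and $V'$ be the images of the measure $|g|\nu_\theta$ after time $v$ under $\theta$ and $\theta_n$. By reversibility and stationarity,
\[
c_nQ_{\theta,v,\mu_n}=(1+S-\Pi_rS)\,\nu_\theta+V,\qquad
c_nQ_{\theta_n,v,\mu_n'}=\nu_{\theta_n}+V' .
\]
By \eqref{girs}, the Cauchy--Schwarz inequality and stationarity, $\Hel^2(V,V')\le C\delta^2\|g\|$. Adding the same positive measure to two measures does not increase $\Hel$. With \eqref{dqm}, this gives
\[
\Hel^2\big(c_nQ_{\theta_n,v,\mu_n'},\,(1+S/2)^2\nu_\theta+V\big)\le C(\delta^2\|g\|+\delta^4).
\]
Since $g+|g|\ge0$, the density of $c_nQ_{\theta,v,\mu_n}$ with respect to $\nu_\theta$ is at least one. Hence
\[
\Hel^2\big(c_nQ_{\theta,v,\mu_n},\,(1+S/2)^2\nu_\theta+V\big)\le\int(\Pi_rS+S^2/4)^2\,d\nu_\theta .
\]
Using \eqref{tail}, we conclude that
\[
n\,\Hel^2(Q_{\theta,v,\mu_n},Q_{\theta_n,v,\mu_n'})\le Cn\delta^2\big(\|g\|+\delta^2+r^Ce^{-\pi r}\big).
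\]
The first two terms tend to zero by \eqref{gnorm}, because $n\delta^2=n^{o(1)}$. The third is $Cr^C\exp\{-\varepsilon\pi\sqrt{\log n}/(2m\sqrt v)\}$, which also tends to zero. The squared Hellinger distance between $n$-fold products is at most $n$ times that between the factors, and the theorem follows.
\end{proof}

\section{Proof for two cross-sections}\label{app:two}

\begin{proof}[Proof of Theorem \ref{th:two}]
\emph{Identification.} Theorem \ref{th:id} determines $\theta$. For each $x$, the function $t\mapsto\Lambda_t(x)$ is analytic on $(0,\infty)$ by \eqref{omega}. By \eqref{sol} it is continuous at $0$ and has a limit at $\infty$. The hypothesis says that $\Lambda_\tau\ne\Lambda_0$, so $\Lambda_t$ is not eventually constant in $t$. If $\Lambda_\tau=\Lambda_{\tau'}$ for some $\tau'\ne\tau$, then by the Markov property $\Lambda_t$ is eventually periodic. Having a limit, it is then eventually constant, a contradiction. So $v$ is determined.

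\emph{Smoothness.} By \eqref{sol} and Brownian scaling, the final log-size of an individual of initial size $x$ can be realized as $Z=-\big(\ell+\log(e^{a_1}+e^{a_2})\big)/m$, where
\[
a_1=-k\tau-\sqrt{2\tau}\,W_1-\ell-m\log x,\qquad
e^{a_2}=\tau\int_0^1e^{-k\tau s-\sqrt{2\tau}\,W_s}ds .
\]
Put $W^*=\sup_{s\le1}|W_s|$ and $w=e^{a_1}/(e^{a_1}+e^{a_2})$. In the first two $\beta$-derivatives of $Z$, every explicit power of $\log x$ is multiplied by $w$. Moreover $|\log x|\le C(1+W^*+|Z|+|\log w|)$. So the derivatives of order $j=1,2$ are at most $C(1+W^*+|Z|)^j$, uniformly in $x$.

Choose functions $f_1,f_2,\dots$ on $\R$ whose derivatives are smooth, compactly supported, and determine signed Radon measures. The $f_j$ then determine probability laws. Put $\mathbf f=(f_j)_j$ and $\mathbf h_\beta(x)=\E\mathbf f(Z)$. We rescale the $f_j$ so that, on the compact parameter set, the $j$th coordinates of $\mathbf f$, of $\mathbf h_\beta$ and of its first two $\beta$-derivatives are bounded by $2^{-j}$. The map $\beta\mapsto\int\mathbf h_\beta\,d\mu$ takes values in the square-summable sequences. It is twice continuously differentiable, and it is injective by the first part.

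\emph{Its derivative $\mathsf D$ is injective.} Suppose that $\mathsf D(\dot\theta,\dot v)=0$. Draw $x$ from $\mu$, and let $\dot Z$ be the derivative of $Z$ in this direction. Then $\E[f_j'(Z)\dot Z]=0$ for all $j$, so the measure $\E[\dot Z;Z\in dz]$ vanishes. Hence $\E f(Z)$ has zero derivative in this direction for every bounded smooth $f$ with $(1+|z|)f'(z)$ bounded.

Apply this to $f(z)=\bg_{N,\theta}(e^z)$. It shows that the total derivative of $\beta\mapsto Q_{\theta,v,\mu}\bg_{N,\theta}$ in our direction is $J\dot\theta$. The coordinates of this total derivative are also Taylor coefficients in $\zeta$ of the derivative of $\int e_{\tau+T(1-\zeta)}(e^\ell x^m)\,\mu(dx)$. By Lemma \ref{lem:e}, that function of $\zeta$ is holomorphic for $|\zeta|<1+\tau/T$. So $J\dot\theta$ decays exponentially in $N$, and Lemma \ref{lem:jac} forces $\dot\theta=0$.

Suppose that $\dot v\ne0$. The choice $f(z)=\exp(-ye^{-\ell-mz})$ then gives $\partial_t\Lambda_t(y)=0$ at $t=\tau$, for all $y>0$. We have $|\partial_t\Lambda_t(y)|\le\sup_u|Le^{-y/u}|\le C(1+y)$. So we may differentiate the identity $\Lambda_{t+s}(y)=\E[e^{-yA_s}\Lambda_t(ye^{-\Xi_s})]$ at $t=\tau$. It follows that $\Lambda_t$ is constant for $t\ge\tau$, which was excluded above. Hence $\dot v=0$.

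\emph{Estimation.} Let $X_i$ and $X_i'$ be the first and second samples. Let $\hat\beta$ minimize, over the compact parameter set, the norm of
\[
\Delta_n(\beta')=\frac1n\sum_{i=1}^n\big(\mathbf f(\log X_i')-\mathbf h_{\beta'}(X_i)\big).
\]
The uniform law of large numbers and injectivity give $\hat\beta\to\beta$ in probability. The first-order condition and Taylor's formula then give
\[
\sqrt n(\hat\beta-\beta)=(\mathsf D^*\mathsf D)^{-1}\mathsf D^*\sqrt n\,\Delta_n(\beta)+o_P(1).
\]
The summands of $\Delta_n(\beta)$ are independent, identically distributed, bounded and centered. The central limit theorem completes the proof.
\end{proof}

\end{document}
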